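# A Short Convergence Proof for the Linearized ADMM with Positive-Indefinite Proximal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Ma and Yuan showed that the linearized alternating direction method of multipliers (ADMM) still converges, with an ergodic $O(1/t)$ rate, when its linearization parameter is reduced to $0.8$ times the classical value. They later lowered this factor to the sharp threshold $0.75$. We give a short proof covering the whole sharp range. Its one nonstandard step applies the nonexpansiveness of the proximity operator to two consecutive iterates and completes a square. Convergence to a solution is proved when a saddle point exists and the first subproblem is always solvable. Both assumptions are implicit in the original theorem, and neither can be dropped. The ergodic estimate needs only the existence of the iterates, and its constant is no larger than the original one.

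**Keywords:** Convex programming, alternating direction method of multipliers, indefinite proximal term, proximity operator, convergence rate

## 1 Introduction

The model studied in this paper is
$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1.1}$$
Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$ are nonempty closed convex sets, $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $b\in\mathbb R^m$. With a penalty parameter $\beta>0$, its Lagrangian and augmented Lagrangian are
$$L(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b),\qquad \mathcal L_\beta=L+\tfrac\beta2\|Ax+By-b\|^2.$$

Linearizing the second subproblem of the ADMM [4] leads to the scheme
$$\text{(IP-LADMM)}\quad\begin{cases}x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)\mid x\in\mathcal X\},\\ y^{k+1}=\arg\min\{\mathcal L_\beta(x^{k+1},y,\lambda^k)+\frac12(y-y^k)^TD_0(y-y^k)\mid y\in\mathcal Y\},\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b),\end{cases}\tag{1.2}$$
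where $D_0=\tau rI-\beta B^TB$ and $\tau,r>0$. Classically one takes $\tau=1$ and $r>\beta\|B^TB\|$, so that $D_0$ is positive definite. He, Ma and Yuan [5, Theorems 6.1 and 7.1] proved convergence and an ergodic $O(1/t)$ rate for the same $r$ and $\tau=0.8$, where $D_0$ may be indefinite. In [6] they extended this to $\tau\in(0.75,1)$.

The proof in [5] passes to a prediction-correction form and isolates the crossing term $(\lambda^k-\lambda^{k+1})^TB(y^k-y^{k+1})$. It bounds this term by splitting $D_0$ into two parts and estimating each. To reach the sharp range, two different lower bounds on the crossing term are combined [6]; see also [7].

The same threshold is known as the $4/3$ step size condition for the Chambolle–Pock method [2], and it has been proved in several more general settings. Li and Yan [10] use a parametrized splitting of the indefinite matrix. Ma, Cai, Jiang and Han [11] write that matrix as a difference of positive semidefinite matrices and invoke a theorem on the indefinite proximal ADMM. Banert, Upadhyaya and Giselsson [1] use a Lyapunov function containing objective values, derived with computer assistance.

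Our purpose is to give a simpler proof. Let
$$\tau r>\tfrac34\beta\|B^TB\|,\tag{1.3}$$
which holds whenever $\tau\ge0.75$ and $r>\beta\|B^TB\|$. We show that $(y^k,\lambda^k)$ converges to the $(y,\lambda)$-part of a saddle point, provided that a saddle point exists and the $x$-subproblem is always solvable. We also prove the ergodic estimate for any sequence generated by (1.2), even with equality in (1.3).

The idea is that the $y$-step evaluates a proximity operator, which is nonexpansive whatever the signature of $D_0$. Applying this fact to two consecutive steps gives the three-line Lemma 4.2. Adding that lemma to the usual one-step inequality produces the Lyapunov inequality at once. There is no crossing term to estimate, no splitting of $D_0$, and no auxiliary parameter to tune.

The other ingredients are known. Nonexpansiveness goes back to Moreau [12], and the one-step inequality is the standard one from [8, 5]. The proofs in [1, 5, 6, 10] also compare consecutive $y$-steps, through their optimality conditions. The correction term in our Lyapunov function is the case $\tau=3/4$ of the one used in [6] and [7, Lemma 4.3]. Our contribution is Lemma 4.2 and the shorter derivation it permits. No lemma of those papers is assumed.

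Section 2 fixes the notation and assumptions, and Section 3 rewrites the scheme. Section 4 proves the key inequality, from which Sections 5 and 6 deduce convergence and the rate. Section 7, which the proof does not use, comments on the hypotheses. Section 8 concludes.

## 2 Preliminaries

Write $u=(x,y)$, $v=(y,\lambda)$, $w=(x,y,\lambda)$ and $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^m$. Define the gap
$$\Gamma(w',w)=L(u',\lambda)-L(u,\lambda').$$
It is convex in $w'$. In the variational inequality notation of [5],
$$\Gamma(w',w)=\theta(u')-\theta(u)+(w'-w)^TF(w),$$
where $\theta(u)=\theta_1(x)+\theta_2(y)$ and $F(w)=(-A^T\lambda,\,-B^T\lambda,\,Ax+By-b)$.

A point $w^*\in\Omega$ is a saddle point if $\Gamma(w,w^*)\ge0$ for all $w\in\Omega$. Equivalently, $Ax^*+By^*=b$ and $u^*$ minimizes $L(\cdot,\lambda^*)$ over $\mathcal X\times\mathcal Y$. Let $\mathcal V^*$ be the set of the parts $v^*$ of saddle points. The convergence theorem uses two assumptions.

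* **(A1)** $\mathcal V^*$ is nonempty.
* **(A2)** For every $(y,\lambda)\in\mathcal Y\times\mathbb R^m$, the function $\mathcal L_\beta(\cdot,y,\lambda)$ has a minimizer over $\mathcal X$.

Assumption (A1) is necessary for convergence to a point of $\mathcal V^*$. Assumption (A2) says that (1.2) is defined from every starting point, as is tacit in [5]. Section 7.2 shows that it cannot be omitted and determines what holds without it. No rank condition is imposed on $A$ or $B$.

We need one classical fact.

**Lemma 2.1.** *Let $h$ be a real-valued convex function, $\mathcal Z$ a closed convex set and $C$ a matrix. If $z$ minimizes $h(\cdot)+\frac12\|C\cdot{}-c\|^2$ over $\mathcal Z$, then*
$$h(z')-h(z)\ge(c-Cz)^TC(z'-z)\qquad\forall z'\in\mathcal Z.\tag{2.1}$$
*If $z_1,z_2$ are such minimizers for $c=c_1,c_2$, then $\|Cz_1-Cz_2\|\le\|c_1-c_2\|$.*

**Proof.** Compare the objective at $z$ and at $z+\epsilon(z'-z)$, use the convexity of $h$, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives (2.1). Adding (2.1) for $(z,z')=(z_1,z_2)$ and $(z_2,z_1)$ gives $\|C(z_1-z_2)\|^2\le(c_1-c_2)^TC(z_1-z_2)$, and the Cauchy–Schwarz inequality finishes the proof. □

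## 3 A proximity-operator reformulation of the IP-LADMM

Put $s=\tau r$ and $\|v\|_H^2=s\|y\|^2+\frac1\beta\|\lambda\|^2$. Divide the objective by $s$, multiply $(A,B,b)$ by $\sqrt{\beta/s}$, and divide $\lambda$ by $\sqrt{\beta s}$. This leaves the iterates $x^k,y^k$ unchanged, divides $\Gamma$ and $\|\cdot\|_H^2$ by $s$, and replaces both $\beta$ and $s$ by $1$. Hence all proofs may assume
$$\beta=\tau r=1.$$
Then $\|\cdot\|_H$ is the Euclidean norm, and (1.3) reads $\|B\|^2<\frac43$.

As in [8, 5], introduce
$$\tilde\lambda^k=\lambda^k-\beta(Ax^{k+1}+By^k-b),\qquad \tilde w^k=(x^{k+1},y^{k+1},\tilde\lambda^k),\qquad \tilde v^k=(y^{k+1},\tilde\lambda^k).$$
We abbreviate
$$d^k=y^k-y^{k-1},\qquad e^k=\tilde\lambda^k-\lambda^k.$$
Let $P(c)$ be the unique minimizer of $\theta_2(y)+\frac12\|y-c\|^2$ over $\mathcal Y$. By Lemma 2.1 with $C=I$, the map $P$ is nonexpansive. After expanding the squares, (1.2) becomes
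$$x^{k+1}\in\arg\min\{\theta_1(x)+\tfrac12\|Ax-(b+\lambda^k-By^k)\|^2\mid x\in\mathcal X\},\tag{3.1a}$$
$$y^{k+1}=P(y^k+B^T\tilde\lambda^k),\tag{3.1b}$$
$$\lambda^{k+1}=\tilde\lambda^k-Bd^{k+1}.\tag{3.1c}$$

## 4 The key inequality

We start with the standard one-step estimate.

**Lemma 4.1.** *For $k\ge0$ and $w\in\Omega$,*
$$2\Gamma(\tilde w^k,w)\le\|v^k-v\|^2-\|v^{k+1}-v\|^2-\|e^k\|^2-\|d^{k+1}\|^2+\|Bd^{k+1}\|^2.\tag{4.1}$$

**Proof.** Apply (2.1) to (3.1a) and (3.1b):
$$\begin{aligned}\theta_1(x)-\theta_1(x^{k+1})&\ge(\tilde\lambda^k)^TA(x-x^{k+1}),\\ \theta_2(y)-\theta_2(y^{k+1})&\ge(B^T\tilde\lambda^k-d^{k+1})^T(y-y^{k+1}).\end{aligned}$$
The sum of these inequalities is
$$L(u^{k+1},\tilde\lambda^k)-L(u,\tilde\lambda^k)\le(y^k-y^{k+1})^T(y^{k+1}-y).$$
The multiplier update in (1.2) gives
$$L(u^{k+1},\lambda)-L(u^{k+1},\tilde\lambda^k)=(\lambda^k-\lambda^{k+1})^T(\tilde\lambda^k-\lambda).$$
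Adding and doubling, we obtain
$$\begin{aligned}2\Gamma(\tilde w^k,w)&\le2(v^k-v^{k+1})^T(\tilde v^k-v)\\&=\|v^k-v\|^2-\|v^{k+1}-v\|^2-\|\tilde v^k-v^k\|^2+\|\tilde v^k-v^{k+1}\|^2.\end{aligned}$$
Finally, $\tilde v^k-v^k=(d^{k+1},e^k)$ and $\tilde v^k-v^{k+1}=(0,Bd^{k+1})$. □

When $\|B\|^2\le\frac43$, the last two terms of (4.1) add up to at most $\frac14\|Bd^{k+1}\|^2$. The next lemma shows that, up to telescoping terms, $\|e^k\|^2$ compensates for this amount.

**Lemma 4.2.** *If $\|B\|^2\le\frac43$, then for $k\ge1$,*
$$\|d^{k+1}\|^2\le\|d^k\|^2+2\|e^k\|^2-\tfrac12\|Bd^k\|^2-\tfrac16\|2e^k+Bd^k\|^2.\tag{4.2}$$

**Proof.** Let $a=Bd^k$ and $\delta=\tilde\lambda^k-\tilde\lambda^{k-1}$, so that $a+\delta=e^k$ by (3.1c). In (3.1b), the arguments of $P$ that produce $y^{k+1}$ and $y^k$ differ by $d^k+B^T\delta$. Since $P$ is nonexpansive,
$$\begin{aligned}\|d^{k+1}\|^2&\le\|d^k+B^T\delta\|^2\\&\le\|d^k\|^2+2a^T\delta+\tfrac43\|\delta\|^2\\&=\|d^k\|^2+2\|a+\delta\|^2-\tfrac12\|a\|^2-\tfrac16\|3a+2\delta\|^2.\qquad\square\end{aligned}$$

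For $k\ge1$, define
$$E_k(v)=\|v^k-v\|^2+\tfrac12\|d^k\|^2-\tfrac14\|Bd^k\|^2.$$
If $\|B\|^2\le\frac43$, then $E_k(v)\ge\|v^k-v\|^2$.

**Theorem 4.1.** *If $\|B\|^2\le\frac43$, then for $k\ge1$ and $w\in\Omega$,*
$$2\Gamma(\tilde w^k,w)+R_k\le E_k(v)-E_{k+1}(v),\tag{4.3}$$
*where*
$$R_k=\|d^{k+1}\|^2-\tfrac34\|Bd^{k+1}\|^2+\tfrac1{12}\|2e^k+Bd^k\|^2\ge0.$$

**Proof.** Add one half of (4.2) to (4.1). □

## 5 Convergence

**Theorem 5.1.** *Assume (A1), (A2) and (1.3). For any sequence generated by (1.2), $\{v^k\}$ converges to a point of $\mathcal V^*$.*

**Proof.** Take $w=w^*$, a saddle point, in (4.3). Since $\Gamma(\tilde w^k,w^*)\ge0$, the sequence $E_k(v^*)$ is nonincreasing and $\sum_kR_k<\infty$. So $\{v^k\}$ is bounded. As $\|B\|^2<\frac43$, the limit $R_k\to0$ gives $d^k\to0$, and then $e^k\to0$.

Let $v^k\to\bar v=(\bar y,\bar\lambda)$ along a subsequence $K$. By (A2), the $x$-subproblem at $\bar v$ has a solution $\bar x$. Lemma 2.1, applied to (3.1a), shows that $Ax^{k+1}\to A\bar x$ along $K$. Passing to the limit in $Ax^{k+1}+By^k-b=-e^k$ and in (3.1b), we get
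$$A\bar x+B\bar y=b,\qquad \bar y=P(\bar y+B^T\bar\lambda).$$
Therefore (2.1) for $\bar x$ and for $\bar y$ reads
$$\theta_1(x)-\theta_1(\bar x)\ge\bar\lambda^TA(x-\bar x),\qquad\theta_2(y)-\theta_2(\bar y)\ge\bar\lambda^TB(y-\bar y)$$
for all $x\in\mathcal X$ and $y\in\mathcal Y$. Thus $(\bar x,\bar y,\bar\lambda)$ is a saddle point.

By the first paragraph, $E_k(\bar v)$ is nonincreasing. It tends to zero along $K$, so $\|v^k-\bar v\|^2\le E_k(\bar v)\to0$. □

## 6 Convergence rate

We state the rate in the original, unscaled variables.

**Theorem 6.1.** *Let $\tau r\ge\frac34\beta\|B^TB\|$, let $\{w^k\}$ be generated by (1.2), and put $\tilde w_t=\frac1t\sum_{k=1}^t\tilde w^k\in\Omega$. For every $t\ge1$ and $w\in\Omega$,*
$$\theta(\tilde u_t)-\theta(u)+(\tilde w_t-w)^TF(w)\le\frac1{2t}\Big(\|v-v^1\|_H^2+\frac{\tau r}2\|d^1\|^2-\frac\beta4\|Bd^1\|^2\Big).\tag{6.1}$$

**Proof.** Sum (4.3) over $k=1,\dots,t$, and use $R_k\ge0$, $E_{t+1}(v)\ge0$ and the convexity of $\Gamma(\cdot,w)$. This gives $2t\,\Gamma(\tilde w_t,w)\le E_1(v)$, which is (6.1) once the scaling is undone. □

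For $\tau=0.8$ and $r>\beta\|B^TB\|$, the estimate in [5, Theorem 7.1] has $\frac45r\|d^1\|^2-\frac35\beta\|Bd^1\|^2$ in place of the last two terms of (6.1). It exceeds them by
$$\tfrac25r\|d^1\|^2-\tfrac7{20}\beta\|Bd^1\|^2\ge0,$$
so (6.1) implies that estimate.

Under the hypotheses of Theorem 5.1, the averages $\tilde v_t$ are bounded. Hence the supremum of the left side of (6.1) over $\{w\in\Omega\mid\|w-\tilde w_t\|\le1\}$ is $O(1/t)$, which is the accuracy measure of [5].

The linearized augmented Lagrangian method of [5, Section 8] is the case $\theta_1=0$, $A=0$, $\mathcal X=\{0\}$. There (A2) holds trivially, and both theorems apply.

## 7 More comments on the hypotheses

We keep the normalization $\beta=\tau r=1$.

### 7.1 The threshold and the correction term

Consider two scalar problems with $A=1$, $B=\gamma>0$, $b=0$, $\theta_1=0$ and $\mathcal Y=\mathbb R$:
$$\text{(I)}\quad\mathcal X=\{0\},\ \theta_2=0;\qquad\qquad\text{(II)}\quad\mathcal X=\mathbb R,\ \theta_2(y)=\gamma|y|.$$
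Both have $\mathcal V^*=\{0\}$.

For $\gamma^2=\frac43$, the iteration for (I) alternates between $v=\pm(1,-\gamma/2)$. Thus (1.3) must be strict in Theorem 5.1. This is the known example of [5, 11, 1].

For $\gamma>1$, one step for (I) sends $(0,1)$ to $(\gamma,1-\gamma^2)$, and one step for (II) sends the latter point to $(0,\gamma^2)$. So there is no single norm in which, for both problems, a step never increases the distance to $\mathcal V^*$. The terms involving $d^k$ in $E_k$ therefore cannot be avoided by choosing a better norm depending only on $A$, $B$ and the parameters. For special classes a fixed norm does work; see [9, Proposition 4.2] for semidefinite programs.

### 7.2 Solvability of the first subproblem

ADMM subproblems need not be solvable [3]. For Theorem 5.1 it is not even enough that the subproblems met along the iteration be solvable. Take
$$\mathcal X=\{x\in\mathbb R^2\mid x_1>0,\ x_1x_2\ge1\},\quad\mathcal Y=\mathbb R,\quad\theta_1=0,\quad\theta_2(y)=\min\{y,0\}^2,$$
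with the constraint $x_1-y=0$, and let $\tau=0.8$, $r=1.25$. The point $x=(1,1)$, $y=1$, $\lambda=0$ is a saddle point. The sequence
$$v^k=3^{-k}(-1,2),\qquad x^{k+1}=(3^{-k},3^k)$$
satisfies (3.1), with $\tilde\lambda^k=0$. Its limit $v=(0,0)$ is not in $\mathcal V^*$, because $y=0$ is infeasible.

Hence some condition such as (A2) has to be read into [5, Theorem 6.1]. Without it, the exact statement is as follows.

**Proposition 7.1.** *Assume (A1) and (1.3). For any sequence generated by (1.2), $\{v^k\}$ converges. Its limit belongs to $\mathcal V^*$ if and only if the $x$-subproblem at the limit has a solution.*

**Proof.** The first paragraph of the proof of Theorem 5.1 does not use (A2). Let $v^j\to\bar v$ along a subsequence $K$. Then also $v^{j+1}\to\bar v$ and $\tilde v^j\to\bar v$ along $K$.

Fix $k\ge1$. Add (4.3) at index $k$ with $w=\tilde w^j$ to (4.3) at index $j$ with $w=\tilde w^k$. Since $\Gamma$ is antisymmetric, the gaps cancel, and
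$$E_{k+1}(\tilde v^j)\le E_k(\tilde v^j)+E_j(\tilde v^k)-E_{j+1}(\tilde v^k).$$
Letting $j\to\infty$ in $K$ gives $E_{k+1}(\bar v)\le E_k(\bar v)$. As before, it follows that $v^k\to\bar v$.

If the $x$-subproblem at $\bar v$ is solvable, the second paragraph of the proof of Theorem 5.1 gives $\bar v\in\mathcal V^*$. Conversely, if $(x^*,\bar v)$ is a saddle point, then $x^*$ minimizes $L(\cdot,\bar v)$ over $\mathcal X$ and makes the penalty term vanish. So it solves that subproblem. □

## 8 Conclusions

Under (A1) and (A2), the IP-LADMM converges throughout the sharp range (1.3), and its iterates satisfy the ergodic estimate (6.1). Both facts follow from inequality (4.3), which is the standard one-step estimate plus one half of Lemma 4.2. The indefiniteness of the proximal term is handled entirely by that lemma, whose proof uses only the nonexpansiveness of the proximity operator and one completed square.
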